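# Strategyproof Facility Location Beyond the Cycle: Nonnegative Curvature, CAT(0) Spaces, and a Dichotomy for Peaks-Only Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mechanisms that are strategyproof in expectation (SP) and place one facility in a metric space, aiming at a small total distance to the agents. Over all numbers of agents, Random Dictator has approximation ratio 2. We introduce the Cube Root mechanism, which uses only the distances between reports and is SP in every metric space. It is peaks-only: it always selects a report. Its ratio is at most 8/5 on every space of nonnegative Alexandrov curvature, including spheres of any dimension. A variant that also uses a barycenter has ratio at most 7/4 on every complete CAT(0) space. We characterize the metric spaces on which a peaks-only mechanism can have ratio below 2, and show that the Cube Root mechanism does so on all of them. On $L_p[0,1]$ with $1<p\le 8/7$ or $8\le p<\infty$, it is exactly optimal among peaks-only mechanisms, including those that are not SP.

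**Keywords:** Facility Location · Strategyproof Mechanisms · Social Cost Minimization · Metric Spaces · Curvature

## 1 Introduction

In facility location, a planner selects one point of a metric space on behalf of $n$ agents. Each agent has a private ideal point and wants the facility to be close to it. The planner wants a small sum of distances, cannot use payments, and has to rely on what the agents report. A mechanism is strategyproof if no false report lowers an agent's expected distance to the facility.

On a line or a tree, a median is both strategyproof and optimal (Moulin, 1980; Schummer and Vohra, 2002). On a cycle, every deterministic, onto, strategyproof mechanism is dictatorial (Schummer and Vohra, 2002). The same holds for Pareto optimal mechanisms on a sphere (Chatterjee et al., 2016). Following Procaccia and Tennenholtz (2013), one therefore looks for randomized mechanisms with a small approximation ratio.

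The general benchmark is Random Dictator, whose ratio is $2-2/n$ (Alon et al., 2009). Rogowski and Dziubiński (2025) showed that on a cycle, for odd $n$, the ratio can be kept at most $7/4$. Their mechanism relies on the cyclic order of the reports, which has no counterpart in higher dimensions. One step of their analysis does have a counterpart. They cut the cycle opposite to an optimal point, which preserves the distances to that point and does not decrease any other distance. Such an unfolding exists on every complete manifold of nonnegative curvature.

This suggests the question studied here: which geometric properties of a space allow a strategyproof mechanism to beat Random Dictator by a constant?

### 1.1 Related Work

The closest work is by Meir (2019) and Rogowski and Dziubiński (2025). Meir introduced the Proportional Circle Distance mechanism used in the $7/4$ bound. He also introduced the Proportional Distance mechanism, which is SP for three agents in any metric space, and asked whether it can be generalized to more agents. He observed that on stars no peaks-only mechanism improves on $2-2/n$.

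The bound for the cycle has since been lowered to $3/2$ for all $n\ge3$ by Chan, Lin and Wang, as reported by Rogowski and Dziubiński (2026). The latter paper places the optimal ratio for three agents on a cycle between $1.0591$ and $1.10747$.

In Euclidean space, the coordinate-wise median has ratio at most $\sqrt{6\sqrt3-8}\approx1.547$ in every dimension. In $\ell_p$ its ratio approaches 3 as $p$ and the dimension grow (Gravin and Jia, 2025). Barak (2026) obtained $4/\pi$ in the plane by rotating the axes at random. He also proved a lower bound tending to $\sqrt2$ for peaks-only mechanisms in high dimension.

Our incentive argument uses a known idea: the chance that an agent's own report is selected can offset what the agent gains by influencing the rest of the outcome. It appears in Meir's proofs and in the mixtures of dictatorships with averages of Feldman and Wilf (2013). Mixing Random Dictator evenly with the unweighted centroid still has ratio $2-2/n$ for the sum of distances (Chan et al., 2026). The geometric inequalities we use are classical and are stated in Section 2.3.

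### 1.2 Our contribution

We define a lottery by a fixed-point condition. Each report is selected with probability proportional to $c^{-1/3}$, where $c$ is its expected distance to the outcome *of that same lottery*. This Cube Root mechanism is SP in every metric space and for every $n$. We use it to prove three results, with all ratios taken over all numbers of agents.

1. **Curvature.** Its ratio is at most $8/5$ on every space of nonnegative Alexandrov curvature, and on every subset of such a space. This covers spheres, flat tori, rotation groups, convex surfaces and arbitrary regions of Euclidean space with the Euclidean distance. A barycentric variant has ratio at most $7/4$ on every complete CAT(0) space. Neither bound depends on the dimension.
2. **A dichotomy.** A peaks-only mechanism can have ratio below 2 exactly when the space does not contain arbitrarily large, nearly exact stars. On every such space, the Cube Root mechanism has ratio below 2. Examples include all doubling spaces and all uniformly convex normed spaces.
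3. **Exact optimality.** On $L_p[0,1]$ with $1<p\le8/7$ or $8\le p<\infty$, no peaks-only mechanism has a smaller ratio, even if it ignores incentives.

To our knowledge, no constant below 2 was previously known even for the two-dimensional sphere or the hyperbolic plane. On the cycle itself and on unconstrained Euclidean space, the specialized bounds $3/2$ and $1.547$ remain smaller than $8/5$.

## 2 Preliminaries

Let $(X,d)$ be a metric space with at least two points. Both the agents and the facility are located in $X$. A *profile* is a tuple $b=(b_1,\dots,b_n)\in X^n$, and it is *unanimous* if all its entries are equal. We write $d_{ij}=d(b_i,b_j)$.

A *lottery* is a probability distribution on $X$ with finite support. We identify a point with the lottery that always selects it. The cost of a lottery $l$ for an agent at $v$, the social cost, and the optimal cost are
$$
c_v(l)=\sum_x l(x)\,d(v,x),\qquad \mathrm{sc}_b(l)=\sum_{i=1}^n c_{b_i}(l),\qquad \mathrm{opt}_b=\inf_{o\in X}\mathrm{sc}_b(o).
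$$
A *mechanism* assigns a lottery to every profile of every length $n\ge1$.

### 2.1 Common Mechanism Properties

**Definition 1.** A mechanism $M$ is *strategyproof (SP)* if $c_{b_i}(M(b))\le c_{b_i}(M(b'))$ whenever $b$ and $b'$ differ only in the report of agent $i$.

A mechanism is *peaks-only* if $M(b)$ is always supported on $\{b_1,\dots,b_n\}$. Its *approximation ratio* $\mathrm{apx}_M(X)$ is the smallest $\rho$ such that $\mathrm{sc}_b(M(b))\le\rho\cdot\mathrm{opt}_b$ for all $n$ and all $b\in X^n$.

### 2.2 Known SP mechanisms

*Random Dictator* (RD) selects the report of each agent with probability $1/n$. Its bound $2-2/n$ is attained when all agents but one coincide. Hence $\mathrm{apx}_{RD}(X)=2$ for every $X$.

*Proportional Distance* (Meir, 2019) is defined for three agents. It selects each report with probability proportional to the distance between the other two. For every agent, the probability of selection multiplied by the cost equals
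$$
\frac{2\,d_{12}d_{13}d_{23}}{(d_{12}+d_{13}+d_{23})^2}.
$$
Thus distinct reports are selected with probabilities inversely proportional to their costs. We extend this description to $n$ agents, with a smaller exponent.

### 2.3 Classes of metric spaces

**Definition 2.** The *spread* $\kappa(X)\le2$ is the supremum of
$$
\frac1R\sum_{i,j}\lambda_i\lambda_j\,d(x_i,x_j)
$$
over all $R>0$, all finite families $(x_i)$ in a closed ball of radius $R$, and all probability vectors $\lambda$.

A *$(k,\varepsilon)$-star* consists of $k$ points in a closed ball of some radius $R$ whose pairwise distances all exceed $(2-\varepsilon)R$.

**Observation 1.** *We have $\kappa(X)<2$ if and only if $X$ contains no $(k,\varepsilon)$-star for some $k\ge2$ and $\varepsilon\in(0,1]$.*

*Proof.* The uniform distribution on a star gives $\kappa\ge(1-1/k)(2-\varepsilon)$. If there is no $(k,\varepsilon)$-star, then among $k$ independent samples from $\lambda$ some two are within distance $(2-\varepsilon)R$. Averaging over the pairs gives $\kappa\le2-\varepsilon/\binom k2$. ∎

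If every ball can be covered by $K$ balls of half its radius, there is no $(K+1,1)$-star. So doubling spaces have $\kappa<2$. In a uniformly convex space there is $\varepsilon\in(0,1]$ such that points of the unit ball with $\|x-y\|>2-\varepsilon$ satisfy $\|x+y\|<1/2$. This excludes $(3,\varepsilon)$-stars, so again $\kappa<2$.

**Definition 3.** Let $1<q\le2$. We say that $X$ has *variance type $q$* if, for all $o,x_1,\dots,x_k\in X$ and all $\lambda_1,\dots,\lambda_k\ge0$,
$$
\sum_{i,j}\lambda_i\lambda_j\big(d(x_i,o)^q+d(x_j,o)^q-d(x_i,x_j)^q\big)\ge0. \tag{1}
$$

This property passes to subsets with the induced metric.

**Fact 1** (Lang and Schroeder, 1997; Sturm, 1999). *Every complete geodesic space of nonnegative Alexandrov curvature has variance type 2.*

For a complete Riemannian manifold of nonnegative sectional curvature, this comes from the unfolding mentioned in the introduction. Let $v_i$ be the initial vector of a shortest geodesic from $o$ to $x_i$, scaled so that $|v_i|=d(x_i,o)$. Toponogov's theorem gives $d(x_i,x_j)\le|v_i-v_j|$, so the sum in (1) is at least $2|\sum_i\lambda_iv_i|^2$. On a cycle, the map $x_i\mapsto v_i$ is the cut of Rogowski and Dziubiński (2025).

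**Fact 2** (Wells and Williams, 1975). *For $1<p<\infty$, the space $L_p$ has variance type $\min\{p,\,p/(p-1)\}$.*

CAT(0) spaces are the geodesic spaces whose triangles are at least as thin as Euclidean ones. They include trees, hyperbolic spaces, and all complete simply connected manifolds of nonpositive sectional curvature.

**Fact 3** (Sturm, 2003). *In a complete CAT(0) space, every lottery $l$ has a unique barycenter $\mathrm{bar}(l)$, the point $v$ minimizing $\sum_xl(x)d(v,x)^2$. For all points $o$ and lotteries $l,l'$,*
$$
\sum_xl(x)\,d(o,x)^2\ \ge\ \sum_xl(x)\,d(\mathrm{bar}(l),x)^2+d(o,\mathrm{bar}(l))^2, \tag{2}
$$
$$
d(\mathrm{bar}(l),\mathrm{bar}(l'))\ \le\ \sup_{\varphi\ 1\text{-Lipschitz}}\Big|\sum_x\big(l(x)-l'(x)\big)\varphi(x)\Big|. \tag{3}
$$

The right side of (3) is the Wasserstein distance $W_1$ in its dual form. Taking $l'$ to be a single point $v$ gives
$$
d(v,\mathrm{bar}(l))\le c_v(l). \tag{4}
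$$

## 3 Analysis

This section proves the following three theorems. The mechanisms CR and PB are defined immediately after them.

**Theorem 1.**

*(a) If $X$ has variance type 2, then CR is SP and $\mathrm{apx}_{CR}(X)\le8/5$. In particular, this holds for every subset of a complete geodesic space of nonnegative Alexandrov curvature.*

*(b) If $X$ is a complete CAT(0) space, then PB is SP and $\mathrm{apx}_{PB}(X)\le7/4$.*

**Theorem 2.** *On every metric space $X$, the mechanism CR is SP and peaks-only, and*
$$
\mathrm{apx}_{CR}(X)\le2-\frac{(2-\kappa(X))^{4/3}}{500}.
$$
*Every peaks-only mechanism, SP or not, has ratio at least $\kappa(X)$. Consequently, the following are equivalent:*

1. *$\kappa(X)<2$;*
2. *some peaks-only mechanism has ratio below 2 on $X$;*
3. *$\mathrm{apx}_{CR}(X)<2$.*

**Theorem 3.** *If $X$ has variance type $q$, then $\mathrm{apx}_{CR}(X)\le\max\{2^{1/q},2^{7/8}\}$. If $1<p\le8/7$ or $8\le p<\infty$, then*
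$$
\mathrm{apx}_{CR}(L_p[0,1])=\max\{2^{1/p},\,2^{1-1/p}\},
$$
*and no peaks-only mechanism has a smaller ratio on this space.*

**Definition 4.** Let $0<\beta\le1/3$. On a unanimous profile, the *power mechanism* $P_\beta$ selects the common report. On any other profile it selects the report of agent $i$ with probability $w_i$, where $w$ is the positive probability vector such that
$$
w_i\,c_i^{\beta}\ \text{ does not depend on } i,\qquad\text{where } c_i=\sum_jw_jd_{ij}. \tag{5}
$$
The *Cube Root* mechanism is $CR=P_{1/3}$. On a complete CAT(0) space, the *Power–Barycenter* mechanism PB draws from $P_{1/7}(b)$ with probability $2/3$ and selects $\mathrm{bar}(P_{1/7}(b))$ with probability $1/3$.

Section 3.1 shows that these mechanisms are well defined and SP. We do not solve (5) explicitly. Instead, Section 3.2 uses it to write the social cost as an average under $w$, and Section 3.3 turns the geometry of $X$ into a constraint on another such average. What remains are inequalities about a single agent, stated in Section 3.4. Section 3.5 gives the lower bound, and Section 3.6 assembles the proofs.

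### 3.1 Strategyproofness

**Lemma 1.** *For every non-unanimous profile, exactly one positive probability vector satisfies (5).*

*Proof.* Every row of $(d_{ij})$ has a positive entry, so the map
$$
T(u)_i=-\beta\log\sum_jd_{ij}e^{u_j}
$$
is defined on all of $\mathbb R^n$. It is $\beta$-Lipschitz in the maximum norm, and hence has a unique fixed point $u$. Normalizing $(e^{u_i})_i$ gives a solution of (5). Conversely, if $w_ic_i^\beta=K$ for all $i$, then $u_i=\log(K^{-1/(1+\beta)}w_i)$ is a fixed point. ∎

Iterating $T$ approximates the fixed point with geometrically decreasing error, using $O(n^2)$ operations per step.

A change of report has two effects: it moves one point of the lottery, and it changes the probabilities. The next lemma bounds the second effect in terms of the first.

**Lemma 2.** *Let $b$ and $b'$ be non-unanimous profiles that differ only in the report of agent 1, and let $\delta=d(b_1,b_1')$. There is a number $\pi>0$ such that, for every 1-Lipschitz function $\varphi:X\to\mathbb R$,*
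$$
\Big|\,\mathbb E_{P_\beta(b')}\varphi-\mathbb E_{P_\beta(b)}\varphi-\pi\big(\varphi(b_1')-\varphi(b_1)\big)\Big|\le\frac{2\beta}{1-\beta}\,\pi\delta .
$$

*Proof.* For $t\in[0,1]$, put
$$
d_{ij}(t)=(1-t)\,d(b_i,b_j)+t\,d(b_i',b_j'),\qquad \varphi_i(t)=(1-t)\,\varphi(b_i)+t\,\varphi(b_i').
$$
Then $|\varphi_i(t)-\varphi_j(t)|\le d_{ij}(t)$. Define $u(t)$, $w(t)$ and $c_i(t)$ from the matrix $d(t)$ as in Lemma 1. The Jacobian of $T$ has norm $\beta<1$, so these functions are continuously differentiable by the implicit function theorem. We omit $t$ and denote derivatives by dots.

Differentiating $u=T(u)$ gives
$$
c_i\dot u_i=-\beta\sum_jw_j\big(d_{ij}\dot u_j+\dot d_{ij}\big).
$$
Let $A=\sum_iw_ic_i|\dot u_i|$. Take absolute values, multiply by $w_i$ and sum over $i$. Symmetry of $d$ gives $\sum_iw_id_{ij}=c_j$. The derivative $\dot d_{ij}$ vanishes unless $1\in\{i,j\}$, and $|\dot d_{ij}|\le\delta$. Therefore $A\le\beta A+2\beta w_1\delta$, that is,
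$$
A\le\frac{2\beta}{1-\beta}\,w_1\delta .
$$

Let $\bar\varphi=\sum_iw_i\varphi_i$. Since $\dot w_i=w_i(\dot u_i-\sum_jw_j\dot u_j)$, we have
$$
\frac{d\bar\varphi}{dt}=w_1\big(\varphi(b_1')-\varphi(b_1)\big)+\sum_iw_i(\varphi_i-\bar\varphi)\,\dot u_i .
$$
Moreover, $|\varphi_i-\bar\varphi|\le\sum_jw_jd_{ij}=c_i$, so the last sum has absolute value at most $A$. Integrating proves the lemma with $\pi=\int_0^1w_1(t)\,dt$, which does not depend on $\varphi$. ∎

**Corollary 1.** *CR is SP on every metric space. PB is SP on every complete CAT(0) space.*

*Proof.* Suppose agent 1 changes the true profile $b$ to $b'$, and let $\delta=d(b_1,b_1')$. If $b$ is unanimous, the truthful cost is 0. If $b'$ is unanimous, the deviation costs $\delta$. All entries of $b$ are then within $\delta$ of $b_1$, so the truthful cost is at most $\delta$; for PB this uses (4).

Otherwise, apply Lemma 2 to $\varphi=d(b_1,\cdot)$. The agent's cost under $P_\beta$ increases by at least
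$$
\Big(1-\frac{2\beta}{1-\beta}\Big)\pi\delta .
$$
This equals 0 for $\beta=1/3$, which proves the claim for CR.

For $\beta=1/7$ it equals $\frac23\pi\delta$. By Lemma 2 and (3), the barycenter moves by at most $\frac43\pi\delta$. Hence the cost under PB increases by at least $\frac23\cdot\frac23\pi\delta-\frac13\cdot\frac43\pi\delta=0$. ∎

### 3.2 Normalization of profiles

All our mechanisms are optimal on unanimous profiles. Fix a non-unanimous profile $b$ and any point $o\in X$, and let $r_i=d(b_i,o)$. To prove a ratio $\rho$, it suffices to bound the social cost by $\rho\sum_ir_i$.

For numbers $a_1,\dots,a_n$, write $\mathbb E[a]=\sum_iw_ia_i$. By (5),
$$
\sum_ia_i\ge0\iff\mathbb E[c^\beta a]\ge0. \tag{6}
$$
Rescaling the metric changes neither $w$ nor any of our assumptions on $X$. We may therefore assume that
$$
\mathbb E[r]=1.
$$
The triangle inequality then gives
$$
|r_i-1|\le c_i\le r_i+1. \tag{7}
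$$
Define the *saving* of agent $i$, compared with travelling to the facility through $o$, by
$$
y_i=r_i+1-c_i=\sum_jw_j\gamma_{ij},\qquad \gamma_{ij}=r_i+r_j-d_{ij}\ge0.
$$
We have $0\le y_i\le2$. If $r_i=0$, then $y_i=0$. Otherwise $y_i\ge w_i\gamma_{ii}=2w_ir_i>0$.

We call the normalized profile *concentrated* if $\min_ic_i\le1/4$.

**Lemma 3.** *For a concentrated profile, $\sum_ic_i\le\frac32\sum_ir_i$.*

*Proof.* Let $a=\min_ic_i\in(0,1/4]$. The triangle inequality through a report attaining this minimum gives $\mathbb E[c]\le2a$. By (7), $r_i\ge|c_i-1|$. In view of (6), it suffices to show that, for $c\ge a$,
$$
h(c):=c^\beta\big(\tfrac32|c-1|-c\big)\ \ge\ \ell(c):=\frac{2a-c}{1-2a},
$$
because $\mathbb E[\ell(c)]\ge0$.

For $c\ge1$, we have $h(c)\ge-c^\beta\ge-c\ge\ell(c)$. On $[a,1]$ the function $h$ is concave, so it is enough to check the endpoints. There $h(1)=\ell(1)=-1$ and $h(a)\ge\frac78a^{1/3}\ge2a\ge\ell(a)$. ∎

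### 3.3 Estimating the savings

For $1<q\le2$ and $r,s\ge0$, let
$$
g_q(r,s)=r+s-(r^q+s^q)^{1/q}.
$$
For $q=2$, this is the value of $\gamma_{ij}$ for two orthogonal vectors of lengths $r$ and $s$. The next lemma shows that variance type prevents the savings from being too small. From now on we use the convention $0/0=0$.

**Lemma 4.** *Suppose $X$ has variance type $q_0$. Let $1<q\le q_0$ and $t>0$, and put $z_i=g_q(r_i/t,1)$. Then*
$$
\mathbb E\Big[\frac{z^2}{y}\Big]\le\frac{2-2^{1/q}}{t}.
$$

*Proof.* We use the standard identity
$$
A^\alpha=C_\alpha\int_0^\infty(1-e^{-uA})\,u^{-1-\alpha}\,du\qquad(A\ge0,\ 0<\alpha<1), \tag{8}
$$
where $C_\alpha>0$ is a constant.

Put $\alpha=1/q_0$, $A_{ij}=r_i^{q_0}+r_j^{q_0}$ and $B_{ij}=d_{ij}^{q_0}$. Since $e^{-uB}-e^{-uA}\ge ue^{-uA}(A-B)$, identity (8) gives
$$
A_{ij}^\alpha-d_{ij}\ge C_\alpha\int_0^\infty e^{-ur_i^{q_0}}e^{-ur_j^{q_0}}(A_{ij}-B_{ij})\,u^{-\alpha}\,du.
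$$
If $A_{ij}=0$, both sides vanish. Multiply by $\lambda_i\lambda_j$, for any nonnegative vector $\lambda$, and sum. The resulting integrand is nonnegative by (1), applied to the weights $\lambda_ie^{-ur_i^{q_0}}$. Since $A_{ij}^\alpha\le(r_i^q+r_j^q)^{1/q}$, we obtain
$$
\sum_{i,j}\lambda_i\lambda_j\gamma_{ij}\ge\sum_{i,j}\lambda_i\lambda_j\,g_q(r_i,r_j). \tag{9}
$$

Next, (8) with $\alpha=1/q$ gives
$$
g_q(r,s)=C_{1/q}\int_0^\infty(1-e^{-ur^q})(1-e^{-us^q})\,u^{-1-1/q}\,du.
$$
By the Cauchy–Schwarz inequality for this integral,
$$
\sum_{i,j}\lambda_i\lambda_j\,g_q(r_i,r_j)\ge\frac{\big(\sum_i\lambda_i\,g_q(r_i,t)\big)^2}{g_q(t,t)}=\frac{t\,\big(\sum_i\lambda_iz_i\big)^2}{2-2^{1/q}}. \tag{10}
$$

Finally, let $a_i=z_i/y_i$, $\lambda_i=w_ia_i$ and $S=\mathbb E[z^2/y]=\sum_i\lambda_iz_i$. Because $\gamma$ is symmetric and nonnegative,
$$
S=\sum_iw_ia_i^2y_i=\sum_{i,j}w_iw_j\frac{a_i^2+a_j^2}{2}\gamma_{ij}\ge\sum_{i,j}\lambda_i\lambda_j\gamma_{ij}.
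$$
By (9) and (10), $S\ge tS^2/(2-2^{1/q})$, which proves the lemma. ∎

### 3.4 Estimating the cost of a single agent

Call a pair $(r,c)$, with $y=r+1-c$, *admissible* if
$$
r\ge0,\qquad\max\{\tfrac14,|r-1|\}\le c\le r+1,\qquad\text{and } y>0 \text{ whenever } r>0.
$$
In a profile that is not concentrated, every pair $(r_i,c_i)$ is admissible. Each of the next four lemmas holds for all admissible pairs. Their proofs are elementary and appear in the appendix.

**Lemma 5.** *If $z=g_2(2r/5,1)$, then*
$$
\Big(\frac c2\Big)^{1/3}\Big(\frac85r-c\Big)+\frac{z^2}y\ \ge\ \frac{26r-20}{25}.
$$

**Lemma 6.** *If $1<q\le8/7$, $D=2^{1/q}$ and $z=g_q(r,1)$, then*
$$
\Big(\frac cD\Big)^{1/3}(Dr-c)+\frac{z^2}y\ \ge\ r+1-D.
$$

**Lemma 7.** *If $0\le\delta\le1/2$, then*
$$
\Big(\frac c2\Big)^{1/3}\big((2-\delta)r-c\big)\ \ge\ r-1+\frac37\Big(\frac{(r-1)^2}{r+5}+y-3\delta r\Big).
$$

**Lemma 8.** *If $0\le f\le c$ and $|f-r|\le1$, then*
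$$
\Big(\frac c2\Big)^{1/7}(21r-8c-4f)+\frac52f(f-r)\ \ge\ 9(r-1).
$$

### 3.5 A lower bound for peaks-only mechanisms

The following lemma extends the examples of Meir (2019) and Barak (2026) to arbitrary spaces.

**Lemma 9.** *Every peaks-only mechanism $M$ satisfies $\mathrm{apx}_M(X)\ge\kappa(X)$.*

*Proof.* Fix finitely many points $x_i$ in a ball of radius $R$. Choose a probability vector $\lambda$ that maximizes $V=\sum_{i,j}\lambda_i\lambda_jd(x_i,x_j)$. The first-order conditions give $\sum_j\lambda_jd(x_i,x_j)=V$ for every $i$ with $\lambda_i>0$.

Place $n$ agents on these support points, in proportions tending to $\lambda$. Every report has social cost $n(V+o(1))$, whereas the center of the ball has social cost at most $nR$. Thus $\mathrm{apx}_M(X)\ge V/R$. Taking the supremum proves the claim. ∎

### 3.6 Proofs of the main theorems

Strategyproofness is Corollary 1. All the claimed upper bounds exceed $3/2$, and by (4) the cost of PB is at most that of $P_{1/7}$. So Lemma 3 settles concentrated profiles. In the upper bounds below, we assume that all pairs $(r_i,c_i)$ are admissible.

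*Proof of Theorem 1.* (a) Average Lemma 5 under $w$, and apply Lemma 4 with $q=2$ and $t=5/2$. This gives
$$
\mathbb E\Big[\Big(\frac c2\Big)^{1/3}\Big(\frac85r-c\Big)\Big]\ge\frac6{25}-\frac25\big(2-\sqrt2\big)>0,
$$
since $\sqrt2>7/5$. By (6), $\sum_ic_i\le\frac85\sum_ir_i$. The statement about curvature follows from Fact 1.

(b) Let $m=\mathrm{bar}(P_{1/7}(b))$ and $f_i=d(b_i,m)$. By (4), $f_i\le c_i$ and $|f_i-r_i|\le d(o,m)\le1$. By (2),
$$
\mathbb E[r^2]\ge\mathbb E[f^2]+d(o,m)^2\ge\mathbb E\big[f^2+(f-r)^2\big],
$$
so $\mathbb E[f(f-r)]\le0$. Averaging Lemma 8 and applying (6) gives $\sum_i(21r_i-8c_i-4f_i)\ge0$. Hence
$$
\mathrm{sc}_b(PB(b))=\sum_i\frac{2c_i+f_i}{3}\le\frac74\sum_ir_i. \qquad ∎
$$

*Proof of Theorem 2.* The lower bound is Lemma 9, and the equivalence follows from the two bounds. For the upper bound, write $\kappa(X)=2(1-\varepsilon)$ with $0\le\varepsilon\le1$. We claim that
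$$
\mathbb E\Big[\frac{(r-1)^2}{r+5}+y\Big]\ge\frac{\varepsilon^{4/3}}{56}. \tag{11}
$$
This is clear if $\varepsilon=0$. Otherwise, put $\eta=\varepsilon^{2/3}/2$ and $W=\{i:|r_i-1|\le\eta\}$, and write $w(S)=\sum_{i\in S}w_i$.

Suppose $w(W)\le1/2$. Every agent outside $W$ has $(r_i-1)^2/(r_i+5)\ge\eta^2/7$. The left side of (11) is then at least $\eta^2/14=\varepsilon^{4/3}/56$.

Suppose instead that $w(W)>1/2$. Divide $[1-\eta,1+\eta]$ into $k=\lceil4\varepsilon^{-1/3}\rceil\le5\varepsilon^{-1/3}$ equal intervals, each of length at most $\varepsilon/4$. Partition $W$ according to the interval containing $r_i$. Consider a class $S$ whose interval has endpoints $a<a'$. Its reports lie in the ball of radius $a'\ge1/2$ around $o$, so
$$
\sum_{i,j\in S}w_iw_j\gamma_{ij}\ge w(S)^2\big(2a-\kappa(X)a'\big)=w(S)^2\big(2\varepsilon a'-2(a'-a)\big)\ge\frac\varepsilon2\,w(S)^2 .
$$
All other terms $\gamma_{ij}$ are nonnegative. Therefore
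$$
\mathbb E[y]\ge\frac\varepsilon2\cdot\frac{w(W)^2}{k}\ge\frac{\varepsilon^{4/3}}{40},
$$
which completes the proof of (11).

Now average Lemma 7 with $\delta=\varepsilon^{4/3}/168$. By (11), the average of its right side is nonnegative, so (6) gives the ratio $2-\delta$. The stated bound follows because $168\cdot2^{4/3}<500$. ∎

*Proof of Theorem 3.* Let $q'=\min\{q,8/7\}$ and $D=2^{1/q'}$. Average Lemma 6 for the exponent $q'$, and apply Lemma 4 with that exponent and $t=1$. This gives
$$
\mathbb E\big[(c/D)^{1/3}(Dr-c)\big]\ge(2-D)-(2-D)=0.
$$
By (6), the ratio is at most $D$.

For the stated values of $p$, Fact 2 gives variance type $q=\min\{p,p/(p-1)\}\le8/7$. The space $L_p[0,1]$ contains infinitely many unit vectors at pairwise distance $2^{1/q}$. For $p\le2$, take functions with disjoint supports. For $p\ge2$, take the Rademacher functions. Thus $\kappa(L_p[0,1])\ge2^{1/q}$, and Lemma 9 gives the matching lower bound. ∎

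## 4 Examples

**The bound 8/5 is nearly tight for CR.** In Hilbert space, place $k$ agents at the origin and one agent at each of $k$ orthonormal vectors. Let $\theta$ be the total probability that CR assigns to the vectors. An agent at the origin has cost $\theta$, and every other agent has cost $1-\theta+\sqrt2\,\theta(1-1/k)$. As $k\to\infty$, condition (5) becomes
$$
(1-\theta)^3=\theta^2\big(1+(\sqrt2-1)\theta\big).
$$
Its only solution in $[0,1]$ is $\theta=\sqrt2-1$. The origin has social cost $k$, so the ratio of CR is at least $1+\sqrt2\,\theta=3-\sqrt2>1.585$.

**Theorem 1(b) needs outcomes other than reports.** In the hyperbolic plane, $k$ equally spaced points on a circle of radius $R$ have pairwise distances $2R-O_k(1)$. Hence $\kappa=2$, and by Lemma 9 no peaks-only mechanism has ratio below 2 there.

**The ratio $\kappa(X)$ is not always attainable.** The cycle has $\kappa=1$, while every SP mechanism on it has ratio at least $1.0591$ (Rogowski and Dziubiński, 2026). So the equality between the best SP ratio of a peaks-only mechanism and $\kappa(X)$, which holds for the $L_p$ spaces of Theorem 3, does not extend to all spaces.

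## 5 Conclusions

Random Dictator can be beaten by a constant independent of the dimension on all spaces of nonnegative Alexandrov curvature and on all complete CAT(0) spaces. For peaks-only mechanisms, large stars are the only obstruction to a ratio below 2, and a single SP mechanism achieves such a ratio whenever they are absent.

Two questions remain open. On infinite-dimensional Hilbert space, the best ratio of an SP peaks-only mechanism lies between $\sqrt2$ and $8/5$, and we do not know its value. We also do not have a version of Theorem 2 for mechanisms that may select arbitrary points.

## A Appendix

Throughout, $(r,c)$ is admissible and $y=r+1-c\in[0,2]$. Decimal coefficients are exact.

### A.1 Estimates for the Cube Root mechanism

For $c_0\in[9/5,2]$, put
$$
\xi=(c/c_0)^{1/3},\qquad Q=c_0(1+\xi+\xi^2).
$$
Since $c\ge1/4$, we have $\xi\ge1/2$. Also $1+\xi^3-\xi-\xi^2=(1-\xi)^2(1+\xi)\ge0$. Hence
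$$
\xi-1=\frac{c-c_0}{Q},\qquad \frac74c_0\le Q\le c+2c_0\le r+1+2c_0. \tag{12}
$$

**Lemma 10.** *Let $\rho$ and $z$ be real numbers, with $z=0$ if $r=0$. Put $\Delta=(2-\rho)r+2-c_0-2z$. Then*
$$
\xi(\rho r-c)+\frac{z^2}y\ \ge\ (\rho-1)r-1+2z+\frac1{4Q}\Big((\rho r-c_0)^2-\frac Q{Q-2}\Delta^2\Big).
$$

*Proof.* Let $e=z-y$. We have $\rho r-c=(\rho-1)r-1+y$ and
$$
y+\frac{z^2}{y}=2z+\frac{e^2}{y}\ge2z+\frac{e^2}{2}.
$$
By (12), the left side of the claimed inequality is therefore at least
$$
(\rho-1)r-1+2z+\frac{(c-c_0)(\rho r-c)}Q+\frac{e^2}2 .
$$
Since $2c-\rho r-c_0=\Delta+2e$, we have
$$
4(c-c_0)(\rho r-c)=(\rho r-c_0)^2-(\Delta+2e)^2 .
$$
Finally, $Q>2$, and minimizing over $e$ gives $2Qe^2-(\Delta+2e)^2\ge-\frac Q{Q-2}\Delta^2$. ∎

*Proof of Lemma 5.* Take $c_0=2$, $\rho=8/5$ and $s=2r/5$. Then $z=1+s-\sqrt{1+s^2}$ and $\Delta=s-2z$. By (12), $7/2\le Q\le r+5$, so $Q/(Q-2)\le7/3$. Define
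$$
U=(2s-1)^2-\tfrac7{12}\Delta^2,\qquad V=\tfrac{11}{10}s+\tfrac15-2z.
$$
Lemma 10 bounds the left side of Lemma 5 from below by $\frac35r-1+2z+U/Q$. Since $\frac35r-1+2z+V=(26r-20)/25$, it suffices to prove $U\ge QV$.

The definition of $z$ gives $z^2-2z-2sz+2s=0$. Using this relation and $r+5=\frac52s+5$, expansion yields
$$
(r+5)V=(2s-1)^2-\tfrac54\Delta^2. \tag{13}
$$

If $s\le1$, then $\vartheta=Q/(r+5)$ lies in $[7/15,1]$. By (13),
$$
U-QV=(1-\vartheta)(2s-1)^2+\big(\tfrac54\vartheta-\tfrac7{12}\big)\Delta^2\ge0 .
$$

If $s>1$, then $\sqrt{1+s^2}\ge\frac7{10}(1+s)$ gives $z\le\frac3{10}(1+s)$, so $V\ge\frac12s-\frac25>0$. By (13), $U\ge(r+5)V\ge QV$. ∎

*Proof of Lemma 6.* Take $c_0=\rho=D$, noting that $D\ge2^{7/8}>9/5$. Then
$$
\Delta=(2-D)(r+1)-2z=2(1+r^q)^{1/q}-D(r+1).
$$
Put $\zeta=(r-1)/(r+1)$ and $H(\zeta)=\frac12\big((1+\zeta)^q+(1-\zeta)^q\big)$. Then $\Delta=D(r+1)\big(H(\zeta)^{1/q}-1\big)$.

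For $1<q<2$, the binomial series of $H$ has only even powers, all with nonnegative coefficients. Since $H(0)=1$ and $H(1)=2^{q-1}$,
$$
1\le H(\zeta)\le1+(2^{q-1}-1)\zeta^2 .
$$
Let $h=(2^{q-1}-1)/q$. This quantity increases with $q$, so $h\le\frac78(2^{1/7}-1)<0.092$. From $H^{1/q}-1\le(H-1)/q$ we obtain
$$
0\le\Delta\le Dh\,\frac{(r-1)^2}{r+1}\le Dh\,|r-1|. \tag{14}
$$

By (12), $3<Q\le(1+2D)(r+1)$, and so $Q/(Q-2)<3$. Thus the last term in Lemma 10 is at least
$$
\frac{D^2(r-1)^2-3\Delta^2}{4Q}\ \ge\ \frac{D(1-3h^2)}{4(1+2D)}\cdot D\,\frac{(r-1)^2}{r+1}.
$$
Here $D/(1+2D)>0.39$ and $1-3h^2>0.97$, so the first factor on the right exceeds $0.094>h$. By (14), the whole term is at least $\Delta$. Lemma 10 therefore gives the lower bound
$$
(D-1)r-1+2z+\Delta=r+1-D. \qquad ∎
$$

*Proof of Lemma 7.* Take $c_0=2$ and put $x=r-1$. Then $c-2=x-y$ and $2r-c=x+y$. Using (12) and $y\le2$,
$$
\xi(2r-c)=x+y+\frac{x^2-y^2}Q\ \ge\ x+\frac37y+\frac{x^2}Q,
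$$
$$
\xi r=r+\frac{r(x-y)}Q\ \le\ r+\frac{x^2+r}Q\ \le\ \frac97r+\frac{x^2}Q .
$$
Subtract $\delta$ times the second inequality from the first. The claim follows from $1-\delta\ge3/7$ and $Q\le r+5$. ∎

### A.2 The estimate for the Power–Barycenter mechanism

*Proof of Lemma 8.* Put $\xi=(c/2)^{1/7}$ and $G=21r-8c-4f$. We must show that
$$
\Psi:=\xi G+2.5f(f-r)-9(r-1)\ge0 .
$$

Suppose first that $c\le1/2$. Then $r\ge1/2$ and $f\le1/2$, so $G\ge21r-6>0$ and $f(f-r)\ge-r/2$. Since $\xi\ge8^{-1/7}>0.7$,
$$
\Psi\ge0.7(21r-6)-1.25r-9(r-1)=4.45r+4.8>0 .
$$

Now suppose that $c\ge1/2$. Then $G\le21(c+1)-8c\le55c$, so
$$
\frac{\partial\Psi}{\partial c}=\xi\Big(\frac G{7c}-8\Big)<0 .
$$
This remains true as $c$ increases with $r$ and $f$ fixed. It therefore suffices to treat $c=r+1$.

Put $x=r-1\ge-1$ and $e=f-r\in[-1,1]$. Then $\xi^7=1+x/2$ and
$$
\Psi=9(\xi-1)x+\xi+(2.5r-4\xi)e+2.5e^2. \tag{15}
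$$
The weighted AM–GM inequality gives $\xi^k\le(k\xi^7+7-k)/7$ for $0\le k\le6$. Hence $\sum_{k=0}^6\xi^k\le3\xi^7+4$, and
$$
(\xi-1)x=\frac{x^2}{2\sum_{k=0}^6\xi^k}\ \ge\ \frac{x^2}{3x+14}. \tag{16}
$$
Minimizing (15) over all real $e$ gives
$$
\Psi\ge\frac{9x^2}{3x+14}+\xi-\frac{(4\xi-2.5r)^2}{10}. \tag{17}
$$
Let $J=1-(4-2.5r)^2/10=0.775+0.75x-0.625x^2$. We consider three ranges of $x$.

*Case $-1\le x\le0$.* Here $0.9\le\xi\le1$, so $0\le4\xi-2.5r\le\xi(4-2.5r)$. The last two terms of (17) add up to at least $\xi J$. If $J\ge0$, we are done. Otherwise $\xi J\ge J$, and
$$
\Psi\ge\tfrac9{14}x^2+J\ge0.775+0.75x>0 .
$$

*Case $0\le x\le2$.* Here $1\le\xi\le1.15$, so $4-2.5r\le4\xi-2.5r\le2.1$. If $4\xi-2.5r\ge0$, then (17) gives $\Psi\ge1-0.441>0$. Otherwise it gives
$$
\Psi\ge\tfrac9{20}x^2+J=0.775+0.75x-0.175x^2>0 .
$$

*Case $x\ge2$.* Rewrite (15) as
$$
\Psi=(\xi-1)(9x+1-4e)+1+(2.5x-1.5)e+2.5e^2 .
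$$
We have $9x+1-4e>0$ and $2.5e^2\ge-3e-0.9$. By (16), $\xi-1\ge x/(3x+14)$. Therefore
$$
\Psi\ge\frac{x(9x+1)}{3x+14}+0.1+\Big(2.5x-4.5-\frac{4x}{3x+14}\Big)e .
$$
The coefficient of $e$ is at least $2.3x-4.5>0$, so the right side is smallest at $e=-1$. This yields
$$
\Psi\ge\frac{1.5x^2-16.2x+64.4}{3x+14}>0,
$$
because the numerator has discriminant $262.44-386.4<0$. ∎
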